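# Generic Necessity of the Transversality Condition for Stochastic Problems with Free Disposal and Finite Value

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often the standard transversality condition (STVC) can fail. We index a discrete-time stochastic reduced-form model by the rate at which stocks depreciate, and assume only free disposal and a well-defined finite value. (i) At almost every rate, all optimal paths satisfy the STVC. No concavity, continuity, or bound on the returns is required, and the exceptional rates can include any given null set. (ii) Under concavity at most one rate is exceptional, namely the highest rate with finite value. (iii) We also study homogeneous recursive utility with a non-unit elasticity of intertemporal substitution, defined as a limit of finite-horizon utilities. Under free disposal and nonincreasing returns, and with concave, strictly increasing certainty equivalents on finitely many outcomes, the STVC holds at every nondegenerate optimum if and only if the elasticity exceeds one or the certainty equivalents satisfy a uniform curvature bound. The "if" part extends to Epstein–Zin utility with arbitrary shocks. When the condition fails, there is a Lucas economy whose unique equilibrium has a bubble.

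**Keywords:** Transversality condition, generic necessity, stochastic growth, recursive utility, first-order risk aversion, bubbles.

**JEL Classification Numbers:** C61, D81, D90, G12

## 1 Introduction

The examples of Shell (1969) and Halkin (1974) show that an optimal path need not satisfy the standard transversality condition (STVC), which requires the value of stocks to vanish in the long run. Economists nevertheless impose the STVC routinely, both to select among solutions of the Euler equation and to exclude bubbles. This paper asks how often that practice can be wrong.

The literature offers sufficient conditions. Weitzman (1973) treats concave problems with nonnegative returns and a finite objective. Ekeland and Scheinkman (1986) allow nonconcavity, but impose an elasticity-type inequality and a summable majorant on the returns. Kamihigashi (2001, 2003) unifies these results and, in the second paper, carries them over to stochastic problems with arbitrary state spaces. Kamihigashi (2005) treats bounded and CRRA utility. Recent continuous-time work by Bosi, Desmarchelier, and Pham (2026) again uses a variant of the Ekeland–Scheinkman inequality.

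All these hypotheses ensure that scaling down the entire optimal path causes only a finite loss. This can fail in the presence of thresholds, subsistence needs, or utility that falls steeply near zero. Boundary conditions that do not need it are known (Michel, 1990; Khlopin, 2019), but they differ from the STVC.

We start from the model of Kamihigashi (2003) and multiply the stock carried into each period by a factor $a>0$. We assume free disposal and consider the factors at which the problem has a well-defined finite value.

Our first result is that the STVC is necessary for almost every such $a$ (Theorems 2.1 and 3.1). The values of the stocks are even summable over time, so the STVC holds almost surely as well as in expectation. Our second result is that in a concave problem only the smallest such $a$ can be exceptional (Theorems 2.2 and 3.1). Thus a concave economy with finite value can violate the STVC only if any further depreciation, however small, destroys the finiteness of its value. Both bounds are sharp (Proposition 2.1).

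Our third result concerns preferences that leave no exception. Kamihigashi (2003) finds that homogeneity of additive utility essentially guarantees the STVC, and that uncertainty makes little difference. We examine the homogeneous recursive preferences of Epstein and Zin (1989), all of which reduce to CRRA utility under certainty. Under the regularity assumptions of Section 4, we characterize those for which the STVC is always necessary (Theorem 4.2). The usual specification with power means is among them. Specifications with a kinked certainty equivalent and an elasticity of intertemporal substitution below one are not. For these preferences uncertainty does change the answer.

Several ingredients have precedents. The first result combines the envelope inequality of Milgrom and Segal (2002) with almost everywhere differentiability of a monotone value, a device due to Struwe (1988) in the calculus of variations. The closest genericity result we know is that of Montrucchio and Privileggi (2001), on uniqueness of prices in the Lucas (1978) model with expected utility. The hypothesis of the second result resembles the expansibility conditions of capital theory (McKenzie, 1986), and its proof refines Michel's (1990) use of convex combinations by letting the weights grow over time.

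As for the third result, Borovička and Stachurski (2020) and Montrucchio and Stanca (2026) study existence and uniqueness of recursive utility. Herdegen, Hobson, and Jerome (2023) discuss transversality and bubbles for its continuous-time version. Bubbles are known to be possible with unbounded expected utility (Kamihigashi, 1998), Knightian uncertainty (Epstein and Wang, 1995), and wariness (Araujo, Novinski, and Páscoa, 2011). Our contribution here is a necessary and sufficient condition on one-period risk preferences.

Sections 2 and 3 treat the deterministic and stochastic reduced-form models, and Section 4 treats recursive utility. Section 5 gives applications and Section 6 concludes. Appendix A contains the proofs.

## 2 The Deterministic Case

For each $a>0$ we study the problem

$$
\begin{cases}
\text{“}\max\ \sum_{t=0}^\infty V_t(x_t,x_{t+1}/a)\text{”}\\
\ \text{s.t.}\quad x_0=\bar x_0,\quad \forall t\in\mathbb Z_+,\ (x_t,x_{t+1}/a)\in X_t.
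\end{cases}\tag{2.1}
$$

A stock $y$ set aside in one period becomes $ay$ in the next, so $1-a$ is a depreciation rate, possibly negative. The usual reduced-form model is the case $a=1$.

**Assumption 2.1.** There are real vector spaces $D_t$ with $\bar x_0\in D_0$, $X_t\subset D_t\times D_{t+1}$, and $V_t:X_t\to[-\infty,\infty)$ for all $t$.

**Assumption 2.2.** If $(x,y)\in X_t$ and $\lambda\in(0,1)$, then $(x,\lambda y)\in X_t$ and $V_t(x,\lambda y)\ge V_t(x,y)$.

Assumption 2.2 is free disposal: saving proportionally less is possible and does not lower the current return. It says nothing about the consequences in later periods.

A path is *$a$-feasible* if it satisfies the constraints in (2.1). Following Brock (1970), an $a$-feasible path $\{x_t^*\}$ with finite one-period returns is *$a$-optimal* if

$$
\liminf_{T\uparrow\infty}\sum_{t=0}^T\big[V_t(x_t,x_{t+1}/a)-V_t(x_t^*,x_{t+1}^*/a)\big]\le0\tag{2.2}
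$$

for every $a$-feasible $\{x_t\}$. For such a path, let $y_t^*=x_{t+1}^*/a$ and

$$
G_t(\epsilon)=V_t(x_t^*,(1-\epsilon)y_t^*)-V_t(x_t^*,y_t^*),\qquad q_t=\liminf_{\epsilon\downarrow0}\frac{G_t(\epsilon)}{\epsilon}\in[0,\infty].\tag{2.3}
$$

This is the generalized directional derivative of Kamihigashi (2003). Under differentiability, $q_t=-V_{t,2}(x_t^*,y_t^*)y_t^*$ is the value of the stock. The STVC is

$$
\lim_{t\uparrow\infty}q_t=0.\tag{2.4}
$$

Let $I$ be the set of $a$ such that the series in (2.1) has a sum in $[-\infty,\infty)$ for every $a$-feasible path and the supremum $W(a)$ of these sums is finite. By Lemma A.1, $I$ is an interval, $W$ is nondecreasing, and for $a\in I$ the $a$-optimal paths are those that attain $W(a)$. The *exceptional set* is

$$
N=\{a\in I\mid \text{some $a$-optimal path violates (2.4)}\}.
$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for every interior point $a$ of $I$, every $a$-optimal path satisfies*

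$$
\sum_{t=0}^\infty q_t\le a\liminf_{a'\downarrow a}\frac{W(a')-W(a)}{a'-a}.\tag{2.5}
$$

*The right-hand side is finite for almost every $a\in I$. In particular, $N$ has Lebesgue measure zero.*

A single null set serves for all optimal paths, however many there are. For a given $a$, (2.5) yields the STVC as soon as $W$ is Lipschitz near $a$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold, with every $X_t$ convex and every $V_t$ concave. Let $a>0$ and let $\{x_t^*\}$ be $a$-optimal. Suppose that for some $b\in(0,a)$ and some $b$-feasible path $\{z_t\}$, the series with terms*

$$
\ell_t=V_t(x_t^*,x_{t+1}^*/a)-V_t(z_t,z_{t+1}/b)
$$

*converges in $\mathbb R$. Put $\gamma=a/b$ and $L_t=\sum_{j\ge t}\ell_j$. Then*

$$
\forall T\in\mathbb Z_+,\qquad \sum_{t=0}^T\gamma^tq_t\le\frac{L_0}{\gamma-1}+\sum_{t=0}^T\gamma^tL_{t+1},\tag{2.6}
$$

*and (2.4) holds. Consequently, in a concave problem, $N$ is either empty or consists of the smallest element of $I$.*

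**Remark 2.1.** For $a\in I$, the hypothesis can be checked without knowing the optimal path. One needs a single plan, however poor, with finite lifetime utility under slightly faster depreciation. If returns are nonnegative and $(\bar x_0,0,0,\dots)$ is feasible, that path serves, and we recover Weitzman's conclusion.

**Proposition 2.1.** *Let $\beta\in(0,1)$. There are one-dimensional problems satisfying Assumptions 2.1 and 2.2 of each of the following kinds.*

(i) *Given any null set $Z\subset(0,\infty)$, the returns are continuous, $|V_t|\le\beta^{t-1}$, $I=(0,\infty)$, and $Z\subset N$.*

(ii) *The problem is concave, stationary, and discounted, $I=[1,\infty)$, and $N=\{1\}$.*

(iii) *The problem is concave, and for every $a\in(1/2,2)$ there is an $a$-optimal path with infinite total return that violates (2.4).*

Thus neither bound on $N$ can be improved, and the restriction to $I$ cannot be dropped.

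## 3 The Stochastic Case

Let $(\Omega,\mathcal F,P)$ be a probability space with expectation $E$. As in Kamihigashi (2003), we obtain a stochastic problem from (2.1) by taking the stocks to be random variables and setting

$$
V_t(x,y)=Ev_t(x(\omega),y(\omega),\omega).\tag{3.1}
$$

**Assumption 3.1.** Each $D_t$ is the space of functions from $\Omega$ to a real vector space, $\bar x_0\in D_0$, and $X_t\subset D_t\times D_{t+1}$. For $(x,y)\in X_t$, the integrand in (3.1) is measurable, takes values in $[-\infty,\infty)$, and has an expectation in $[-\infty,\infty)$.

**Assumption 3.2.** If $(x,y)\in X_t$ and $\lambda\in(0,1)$, then $(x,\lambda y)\in X_t$ and $v_t(x(\omega),\lambda y(\omega),\omega)\ge v_t(x(\omega),y(\omega),\omega)$ for all $\omega$.

Information constraints are part of $X_t$. Suppressing $\omega$, we define the random value of the stock along an $a$-optimal path by

$$
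\tilde q_t=\liminf_{\epsilon\downarrow0}\frac{v_t(x_t^*,(1-\epsilon)y_t^*)-v_t(x_t^*,y_t^*)}{\epsilon}.\tag{3.2}
$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold.*

(i) *For almost every $a\in I$, every $a$-optimal path satisfies $E\sum_t\tilde q_t<\infty$. Hence $E\tilde q_t\to0$, and $\tilde q_t\to0$ almost surely.*

(ii) *If every $X_t$ is convex and every $V_t$ is concave, then $E\tilde q_t\to0$ along every $a$-optimal path, for every $a\in I$ with $a>\inf I$.*

## 4 Homogeneous Recursive Utility

### 4.1 A Sufficient Condition

Let $\{\mathcal F_t\}$ be a filtration with $\mathcal F_0$ trivial, and write $E_t$ for conditional expectation. Let $\mathcal L_t$ be the set of $\mathcal F_t$-measurable variables with values in $[0,\infty]$, and $\mathcal L_t^{++}$ the subset with values in $(0,\infty)$. Relations between random variables hold almost surely.

Fix $\beta\in(0,1)$ and $\rho<1$ with $\rho\ne0$. The elasticity of intertemporal substitution is $1/(1-\rho)$. The utility of a consumption plan $c$, where $c_t\in\mathcal L_t^{++}$, is defined by

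$$
U_T^T=c_T,\qquad U_t^T=\big[c_t^\rho+\beta\mu_t(U_{t+1}^T)^\rho\big]^{1/\rho},\qquad U_t(c)=\lim_{T\uparrow\infty}U_t^T.\tag{4.1}
$$

The certainty equivalents $\mu_t$ are homogeneous, continuous, and strictly increasing in the following sense.

**Assumption 4.1.** Each $\mu_t:\mathcal L_{t+1}\to\mathcal L_t$ is nondecreasing, and:

(i) $\mu_t(\Lambda Z)=\Lambda\mu_t(Z)$ for $\Lambda\in\mathcal L_t^{++}$;

(ii) if $Z_n$ converges monotonically to $Z\in\mathcal L_{t+1}^{++}$ and $\lim_n\mu_t(Z_n)\in\mathcal L_t^{++}$, then this limit is $\mu_t(Z)$;

(iii) if $Z'\ge Z$ are distinct elements of $\mathcal L_{t+1}^{++}$ and $\mu_t(Z)\in\mathcal L_t^{++}$, then $\mu_t(Z')$ and $\mu_t(Z)$ are distinct.

The limit in (4.1) exists because $U_t^T$ is nondecreasing in $T$ for $\rho>0$ and nonincreasing for $\rho<0$. We call $c$ *nondegenerate* if $M_t=\lim_T\mu_t(U_{t+1}^T)$ lies in $\mathcal L_t^{++}$ for all $t$. This is the counterpart of finite lifetime utility. It implies $U_t^\rho=c_t^\rho+\beta M_t^\rho$ and $M_t=\mu_t(U_{t+1})$. For a nondegenerate plan, define

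$$
s_t=\Big(\frac{c_t}{U_t}\Big)^\rho\in(0,1),\qquad w_t=c_t\frac{1-s_t}{s_t},\qquad m_t(H)=\frac{\mu_t(U_{t+1}H)}{M_t}.\tag{4.2}
$$

Here $w_t$ is wealth net of current consumption, and $s_t$ is the share of consumption in total wealth. *Supporting densities* are variables $\xi_{t+1}\in\mathcal L_{t+1}^{++}$ with $E_t\xi_{t+1}=1$ and

$$
\forall H\in\mathcal L_{t+1},\qquad m_t(H)\le E_t[\xi_{t+1}H].\tag{4.3}
$$

They are normalized supergradients of $\mu_t$, and they determine the stochastic discount factor

$$
S_0=1,\qquad \frac{S_{t+1}}{S_t}=\beta\,\xi_{t+1}\Big(\frac{c_{t+1}}{c_t}\Big)^{\rho-1}\Big(\frac{U_{t+1}}{M_t}\Big)^{-\rho}.\tag{4.4}
$$

The agent maximizes $U_0(c)$ subject to $x_0=\bar x_0$, $(x_t,x_{t+1})\in X_t$, and $c_t=g_t(x_t(\omega),x_{t+1}(\omega),\omega)\in\mathcal L_t^{++}$. Any depreciation is included in $g_t$. Let $\{x_t^*\}$ be optimal, with consumption $c^*$.

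**Assumption 4.2.** Let $t\in\mathbb Z_+$, $A\in\mathcal F_t$, and $\lambda\in(0,1)$, and let $\Lambda$ equal $\lambda$ on $A$ and $1$ elsewhere. The path obtained by replacing $x_j^*$ with $\Lambda x_j^*$ for all $j>t$ is feasible. Its consumption satisfies $c_t\ge c_t^*$ and $c_j\ge\Lambda c_j^*$ for $j>t$.

This expresses free disposal and nonincreasing returns, and it does not require concavity. The STVC now reads

$$
\lim_{t\uparrow\infty}E[S_t\Delta_t]=0,\qquad\text{where }\ \Delta_t=\liminf_{n\uparrow\infty}n\big[g_t(x_t^*,(1-\tfrac1n)x_{t+1}^*)-c_t^*\big].\tag{4.5}
$$

For additive CRRA utility, $S_t=\beta^t(c_t^*/c_0^*)^{\rho-1}$, and (4.5) is the usual condition.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $c^*$ be nondegenerate with supporting densities $\{\xi_t\}$. Suppose that $\rho>0$, or that*

$$
\exists\nu>0,\ \forall t,\ \forall H\in\mathcal L_{t+1}^{++},\qquad m_t(H)\ge\big(E_t[\xi_{t+1}H^{-\nu}]\big)^{-1/\nu}.\tag{4.6}
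$$

*Then (4.5) holds.*

Condition (4.6) says that the agent is no more averse to an additional proportional risk than an expected-utility maximizer with relative risk aversion $1+\nu$ and beliefs given by $\xi$.

### 4.2 An Exact Condition

A *risk attitude* consists of a finite set $K$, a strictly positive probability vector $\pi$ on $K$, and a function $\mu:\mathbb R_{++}^K\to\mathbb R_{++}$. We require $\mu$ to be concave, strictly increasing in each coordinate, and homogeneous of degree one, with $\mu(1,\dots,1)=1$.

Let $\mathcal M$ be any nonempty family of risk attitudes. An *$\mathcal M$-economy* is the model of Section 4.1 on an event tree in which the successors, probabilities, and certainty equivalent at each node are given by a member of $\mathcal M$. Only positive finite arguments of $\mu_t$ then arise. For these, Assumption 4.1 holds, and supporting densities exist by concavity.

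In a *Lucas economy*, $x_{t+1}\in\mathcal L_t^{++}$ is a holding of shares, $\bar x_0=1$, and

$$
c_t=(p_t+d_t)x_t-p_tx_{t+1},
$$

where the dividend process $d$ is nondegenerate. A price process $p_t\in\mathcal L_t^{++}$ is an *equilibrium* if $x_t\equiv1$ is optimal. Assumption 4.2 then holds and $\Delta_t=p_t$. Section A.6 shows that

$$
p_0=\sum_{t=1}^\infty E[S_td_t]+\lim_{t\uparrow\infty}E[S_tp_t].\tag{4.7}
$$

The equilibrium has a *bubble* if the last term is positive, that is, if (4.5) fails.

**Theorem 4.2.** *Given $\beta$, $\rho$, and $\mathcal M$, the following are equivalent.*

(a) *In every $\mathcal M$-economy, every optimal path that has nondegenerate consumption and satisfies Assumption 4.2 satisfies (4.5), for all supporting densities.*

(b) *No equilibrium of a Lucas $\mathcal M$-economy has a bubble, for any supporting densities.*

(c) *Either $\rho>0$, or there is $\nu>0$ such that, for every member of $\mathcal M$,*

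$$
F_\nu(z)=\mu(z^{-1/\nu})^{-\nu}\quad\text{is concave on }\mathbb R_{++}^K.\tag{4.8}
$$

*If (c) fails, there is a Lucas $\mathcal M$-economy with a unique equilibrium and unique supporting densities, and the equilibrium has a bubble.*

Powers and products of vectors are taken coordinatewise.

**Remark 4.1.** The proof shows that (4.8) forces $\mu$ to be differentiable. Hence for $\rho<0$ a single kink makes a bubble possible. First-order risk aversion (Segal and Spivak, 1990) is a kink at certainty. It is present under disappointment aversion (Gul, 1991) and under multiple priors.

Condition (4.8) is analogous to the $q$-concavity of a Banach lattice, which excludes copies of $c_0$ (Lindenstrauss and Tzafriri, 1979). That analogy suggested the theorem, but the proof uses no lattice theory.

## 5 Applications

### 5.1 A Growth Model with General Preferences

An agent chooses adapted processes of capital $x_{t+1}\in\mathbb R_+^n$ and labor $l_t$ from a set that does not depend on $a$, subject to

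$$
c_t+\mathbf 1\cdot x_{t+1}=af_t(x_t,l_t,\omega),\qquad c_t\ge0.\tag{5.1}
$$

Gross output $f_t$, which includes undepreciated capital, is only required to be nonnegative, finite, and adapted along each such choice. Fixed costs, increasing returns, and indivisibilities are therefore allowed. The objective $U(c,l)\in[-\infty,\infty]$ is any functional that is nondecreasing in $c$. Let $W(a)$ be its supremum.

A nonnegative adapted process $\{S_t\}$ is a *marginal utility process* at an optimum if

$$
\liminf_{\epsilon\downarrow0}\frac{U(c^*+\epsilon e,l^*)-U(c^*,l^*)}{\epsilon}\ge\sum_tE[S_te_t]\tag{5.2}
$$

for every nonnegative adapted $e$ that vanishes after some date. If $U=\sum_t\beta^tEu(c_t,l_t)$, with $u$ nondecreasing and differentiable in $c$, then $S_t=\beta^tu_c(c_t^*,l_t^*)$ qualifies by Fatou's lemma.

**Proposition 5.1.** *For almost every $a$ at which $W(a)$ is finite, every optimal plan and every marginal utility process at that plan satisfy*

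$$
\sum_{t=0}^\infty E[S_t(c_t^*+\mathbf 1\cdot x_{t+1}^*)]\le aW'(a)<\infty.
$$

*In particular, $S_t\,\mathbf 1\cdot x_{t+1}^*\to0$ in mean and almost surely.*

### 5.2 Epstein–Zin Utility and Multiple Priors

**Proposition 5.2.** *In the model of Section 4.1, let $\mu_t(Z)=(E_tZ^\alpha)^{1/\alpha}$ with $\alpha\le1$ and $\alpha\ne0$. Every optimal path that has nondegenerate consumption and satisfies Assumption 4.2 satisfies (4.5) with $\xi_{t+1}=(U_{t+1}/M_t)^\alpha$. In particular, Lucas equilibria have no bubbles under this discount factor.*

No Markov structure, boundedness, or relation between $\alpha$ and $\rho$ is needed.

The economy constructed for Theorem 4.2 is nonstationary, but a bubble can also arise in a time-homogeneous setting. Let $\rho<0$ and let the shocks be i.i.d., equal to "up" with probability $2/5$ and "down" otherwise. Let

$$
\mu(v)=\min_{1/3\le\pi\le2/3}\big[\pi v_{\rm up}^\rho+(1-\pi)v_{\rm down}^\rho\big]^{1/\rho}.\tag{5.3}
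$$

Starting from $n_0=0$, set $n_{t+1}=n_t+1$ after "up" and $n_{t+1}=\max\{n_t-1,0\}$ after "down." This Markov chain is positive recurrent. Dividends satisfy $d_0=1$ and

$$
\beta\Big(\frac{d_{t+1}}{d_t}\Big)^\rho=
\begin{cases}
1/4&\text{after “up,”}\\
4&\text{after “down” with }n_t>0,\\
1/2&\text{after “down” with }n_t=0.
\end{cases}\tag{5.4}
$$

**Proposition 5.3.** *The Lucas economy (5.3)–(5.4) has the unique equilibrium $p_t=(14\cdot4^{n_t}-3)d_t$. Its supporting densities are unique, and $p_0=11$ while $\sum_{t\ge1}E[S_td_t]=5/3$.*

The prior that is worst at each node fails to be worst over the infinite horizon. In the language of Dubins and Savage (1965), it is thrifty but not equalizing. The dividend process is tied to $\beta$, and we do not claim that the bubble survives perturbation of the parameters.

## 6 Concluding Remarks

With free disposal and finite value, the STVC is necessary at almost every depreciation rate, and under concavity at all rates but at most one. Within this class of problems, the domination and elasticity conditions of the literature are needed only at the exceptional rates. They remain useful there, and for problems with infinite value, which Theorem 2.1 does not cover.

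For the recursive preferences of Section 4.2, homogeneity and discounting do not by themselves eliminate the exceptions. When the elasticity of intertemporal substitution is below one, exactly one further property is needed, the uniform curvature bound (4.8).

## A Proofs

### A.1 Preliminaries

**Lemma A.1.** *Under Assumptions 2.1 and 2.2, $I$ is an interval and $W$ is nondecreasing on it. For $a\in I$, a path is $a$-optimal if and only if it attains $W(a)$.*

*Proof.* If $a<a'$, Assumption 2.2 with $\lambda=a/a'$ shows that an $a$-feasible path is $a'$-feasible, with returns at least as large.

Let $a_1<a<a_2$ with $a_1,a_2\in I$. The returns of an $a$-feasible path either include $-\infty$ or fall short of its returns at $a_2$ by nonnegative real amounts. So their sum exists in $[-\infty,W(a_2)]$. The supremum of these sums is at least $W(a_1)$, so $a\in I$.

Finally, let $a\in I$. Comparing with paths of finite sum shows that (2.2) holds for all feasible paths exactly when $\{x_t^*\}$ has sum $W(a)$. ∎

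### A.2 Proof of Theorem 2.1

Let $a'>a$ lie in $I$, and put $\epsilon=(a'-a)/a'$. The path $\{x_t^*\}$ is $a'$-feasible, and $x_{t+1}^*/a'=(1-\epsilon)y_t^*$. Since every $G_t(\epsilon)$ is nonnegative, for each $T$ we have

$$
a'\,\frac{W(a')-W(a)}{a'-a}\ge\sum_{t=0}^T\frac{G_t(\epsilon)}{\epsilon}.
$$

Take the lower limit as $a'\downarrow a$, and then let $T\uparrow\infty$. This gives (2.5). By Lebesgue's theorem, the monotone function $W$ has a finite derivative almost everywhere on $I$. ∎

### A.3 Proof of Theorem 2.2

Fix $T$ and $\epsilon\in(0,\gamma^{-T-1})$. Define

$$
\theta_t=\epsilon\gamma^{\min\{t,T+1\}},\qquad \epsilon_t=\frac{\theta_{t+1}-\theta_t}{1-\theta_t}\in[0,1),\qquad x_t=(1-\theta_t)x_t^*+\theta_tz_t.
$$

Then $x_0=\bar x_0$. With $\lambda_t=\theta_{t+1}/(\gamma\theta_t)\in(0,1]$, we have

$$
(x_t,x_{t+1}/a)=(1-\theta_t)\big(x_t^*,(1-\epsilon_t)y_t^*\big)+\theta_t\big(z_t,\lambda_tz_{t+1}/b\big).
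$$

By Assumption 2.2 and convexity, $\{x_t\}$ is $a$-feasible. By Assumption 2.2 and concavity,

$$
V_t(x_t,x_{t+1}/a)-V_t(x_t^*,y_t^*)\ge(1-\theta_t)G_t(\epsilon_t)-\theta_t\ell_t.
$$

For $t>T$, $\epsilon_t=0$ and $\theta_t$ is constant. The right-hand sides therefore form a convergent series, and (2.2) gives

$$
\sum_{t=0}^T(1-\theta_t)G_t(\epsilon_t)\le\sum_{t=0}^\infty\theta_t\ell_t=\epsilon\Big[L_0+(\gamma-1)\sum_{t=0}^T\gamma^tL_{t+1}\Big].
$$

For $t\le T$ we have $(1-\theta_t)\epsilon_t=\epsilon(\gamma-1)\gamma^t$. Dividing by $\epsilon(\gamma-1)$ and letting $\epsilon\downarrow0$ yields (2.6).

Since each $q_t$ is nonnegative, it follows that

$$
0\le q_T\le\frac{\gamma^{-T}L_0}{\gamma-1}+\sum_{t=0}^T\gamma^{t-T}L_{t+1}.
$$

This bound tends to zero because $\gamma>1$ and $L_t\to0$. If $b<a$ both lie in $I$, any $b$-feasible path with finite sum satisfies the hypothesis. This proves the statement about $N$. ∎

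### A.4 Proof of Proposition 2.1

(i) The set $\{-\ln a\mid a\in Z\}$ is null. Cover it by an open set $O_t$ of Lebesgue measure $|O_t|\le\beta^t$. Let $X_t=\mathbb R_+^2$, $\bar x_0=1$, and

$$
V_t(x,y)=|O_t\cap(\ln y,\infty)|-\min\{\beta^{t-1},\max\{0,-\ln x\}\}.
$$

These returns are continuous, nonincreasing in $y$, and bounded as stated, so $I=(0,\infty)$. The objective converges absolutely, and the terms involving $x=x_{t+1}$ are

$$
|O_t\cap(\ln x-\ln a,\infty)|-\min\{\beta^t,\max\{0,-\ln x\}\}.
$$

Raising $x$ above $1$ does not raise the first term. Lowering $x$ below $1$ raises it by at most $\min\{\beta^t,-\ln x\}$. Hence $x_t\equiv1$ is $a$-optimal for every $a$. For $a\in Z$ and small $\epsilon$, $G_t(\epsilon)=-\ln(1-\epsilon)$. Thus $q_t=1$ for all $t$.

(ii) Let $X_t=\{(x,y)\mid x\ge1,\ 0\le y\le x\}$, $V_t(x,y)=\beta^t\ln(x-y)$, and $\bar x_0=2$. Since $x_t\le2a^t$, no path is feasible for $a<1$, and the returns have a summable majorant for $a\ge1$.

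At $a=1$ the problem is to divide one unit of consumption over time. Its solution is $x_t^*=1+\beta^t$, which has finite value. So $I=[1,\infty)$ and $q_t=(1+\beta^{t+1})/(1-\beta)$. By Theorem 2.2, $N=\{1\}$.

(iii) Let $X_t=\mathbb R_+^2$, $V_t(x,y)=4\min\{x,1\}-y$, $\bar x_0=1$, and $x_t^*\equiv1$. For $a\in(1/2,2)$, the sum in (2.2) is at most

$$
-\tfrac12\sum_{t=1}^T|x_t-1|+(1-x_{T+1})/a.
$$

If $\sum_t|x_t-1|=\infty$, this tends to $-\infty$. Otherwise $x_t\to1$ and its limit is nonpositive. So $\{x_t^*\}$ is $a$-optimal, while $q_t=1/a$. ∎

### A.5 Proof of Theorem 3.1

Assumptions 3.1 and 3.2 imply Assumptions 2.1 and 2.2. The numerators in (2.3) and (3.2) are nonnegative and nondecreasing in $\epsilon$. Both lower limits are therefore unchanged if taken along $\epsilon=1/n$. Hence $\tilde q_t$ is measurable, and $0\le E\tilde q_t\le q_t$ by Fatou's lemma. Both parts now follow from Theorems 2.1 and 2.2. ∎

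### A.6 Proof of Theorem 4.1

Substituting (4.2) into (4.4) gives $S_{t+1}(w_{t+1}+c_{t+1})=\xi_{t+1}S_tw_t$. Since $w_t=(1-s_t)(w_t+c_t)$, we obtain

$$
S_Tw_T=\frac{c_0}{s_0}\prod_{t=1}^T\xi_t\prod_{t=0}^T(1-s_t),\qquad w_0=\sum_{t=1}^TE[S_tc_t]+E[S_Tw_T].\tag{A.1}
$$

The second identity and the next lemma prove (4.7).

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, a nondegenerate optimum satisfies $0\le\Delta_t\le w_t$. In a Lucas equilibrium, $p_t=w_t$.*

*Proof.* Let $A\in\mathcal F_t$ have positive probability, and let $\kappa,\lambda>0$ be constants with

$$
[s_t\kappa^\rho+(1-s_t)\lambda^\rho]^{1/\rho}>1\quad\text{on }A.\tag{A.2}
$$

Form $c'$ from $c^*$ by multiplying, on $A$, date-$t$ consumption by $\kappa$ and all later consumption by $\lambda$. The plan $c'$ lies between two constant multiples of $c^*$, so it is nondegenerate.

By Assumption 4.1(i), the change multiplies $M_t$ by $\lambda$ on $A$ and leaves it unchanged elsewhere. Hence $U_t(c')\ge U_t(c^*)$, strictly on $A$. Applying Assumption 4.1(iii) backward gives $U_0(c')>U_0(c^*)$. So no feasible plan can be at least $c'$.

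Suppose $P(\Delta_t>w_t)>0$. Then for some rational $b$,

$$
\Delta_t/c_t^*>b>(1-s_t)/s_t
$$

with positive probability. Put $\kappa=1+b/n$ and $\lambda=1-1/n$. The left side of (A.2) is $1+[s_tb-(1-s_t)]/n+o(1/n)$. At each point of the event above, therefore, both the inequality in (A.2) and $g_t(x_t^*,\lambda x_{t+1}^*)\ge\kappa c_t^*$ hold for all large $n$.

For some fixed $n$, both hold on a set $A\in\mathcal F_t$ of positive probability. Assumption 4.2 then supplies a feasible plan that is at least $c'$, a contradiction. That assumption also gives $\Delta_t\ge0$.

In a Lucas equilibrium this shows $p_t\le w_t$. If $p_t/d_t<b<(1-s_t)/s_t$ with positive probability, repeat the argument with $\kappa=1-b/n$ and $\lambda=1+1/n$. The improving plan buys $1/n$ additional shares on $A$ and keeps them. ∎

It remains to show that $E[S_Tw_T]\to0$. If $\rho>0$, put $\zeta=1$. If $\rho<0$, put $\zeta=-\nu$. In this case we may assume $\nu\ge-\rho$, since raising $\nu$ weakens (4.6). In both cases $\zeta/\rho\ge1$, and (4.3) or (4.6) gives

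$$
m_t(H)^\zeta\le E_t[\xi_{t+1}H^\zeta]\qquad\text{for }H\in\mathcal L_{t+1}^{++}.
$$

Fix $T$ and let $h_t=U_t^T/U_t$. This lies in $\mathcal L_t^{++}$ because $U_t^T$ is between $c_t^*$ and $U_t$. We have $h_T^\zeta=s_T^{\zeta/\rho}\le s_T$. For $t<T$, convexity of $x\mapsto x^{\zeta/\rho}$ gives

$$
h_t^\zeta=[s_t+(1-s_t)m_t(h_{t+1})^\rho]^{\zeta/\rho}\le s_t+(1-s_t)E_t[\xi_{t+1}h_{t+1}^\zeta].
$$

Thus $1-h_t^\zeta\ge(1-s_t)E_t[\xi_{t+1}(1-h_{t+1}^\zeta)]$. Iterating and using (A.1), we obtain

$$
E[S_Tw_T]\le\frac{c_0^*}{s_0}\big[1-(U_0^T/U_0)^\zeta\big]\longrightarrow0.
$$

Lemma A.2 now gives (4.5). ∎

### A.7 Proof of Theorem 4.2

Statement (b) is a special case of (a).

Assume (c). If $\rho>0$, Theorem 4.1 gives (a). Otherwise fix a node, let $v$ be the vector of next-period utilities, and put $Q_i=\pi_i\xi_i$. The function $F_\nu$ is concave, increasing, and homogeneous of degree one. A supergradient at $v^{-\nu}$ therefore yields a probability vector $Q'$ for which the first inequality below holds:

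$$
\Big(\sum_iQ_i'H_i^{-\nu}\Big)^{-1/\nu}\le\frac{\mu(vH)}{\mu(v)}\le\sum_iQ_iH_i.
$$

The second inequality is (4.3). The outer functions are smooth and agree at $H=(1,\dots,1)$, so their gradients agree there. Hence $Q'=Q$, and $\mu$ is differentiable at $v$. Thus (4.6) holds and Theorem 4.1 gives (a).

It remains to construct the stated economy when (c) fails. We need two lemmas.

**Lemma A.3.** *Suppose $F_\nu$ is not concave, and let $\eta>0$. Then there are a point $v$ at which $\mu$ is differentiable and a positive vector $H$ such that, with $Q_i=v_i\partial_i\mu(v)/\mu(v)$,*

$$
\max_i|\ln H_i|\le\eta,\qquad\sum_iQ_iH_i^{-\nu}=1,\qquad\mu(vH)<\mu(v).
$$

*Proof.* The vector $Q$ is a strictly positive probability vector, since $\mu$ is homogeneous, concave, and strictly increasing.

Suppose the lemma is false. Let $v$ be a point of differentiability and let $\max_i|\ln H_i|\le\eta/2$. Dividing $H$ by $(\sum_iQ_iH_i^{-\nu})^{-1/\nu}$ produces a vector with the first two properties. So the third fails, which means that

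$$
\mu(vH)\ge\mu(v)\Big(\sum_iQ_iH_i^{-\nu}\Big)^{-1/\nu}.
$$

Points of differentiability are dense and the simplex is compact. By continuity, every $v$ therefore admits a probability vector $Q$ satisfying this inequality for all such $H$. In terms of $z=v^{-\nu}$, this says that $F_\nu(z')\le F_\nu(z)\sum_iQ_iz_i'/z_i$ for all $z'$ near $z$.

So at every point, $F_\nu$ has a local affine majorant that touches it there. This implies concavity. Indeed, suppose that on some segment the difference between $F_\nu$ and its chord had a negative minimum. At the last minimizer, the touching affine majorant of this difference would have slope zero. The difference would then be constant nearby, contradicting the choice of that point. Hence $F_\nu$ is concave, contrary to the hypothesis. ∎

**Lemma A.4.** *Let $\rho<0$ and $r=\rho/(1-\rho)\in(-1,0)$. On the tree of an $\mathcal M$-economy, let $d$ and $\hat U$ be positive adapted processes with*

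$$
\hat U_t^\rho=d_t^\rho+\beta\mu_t(\hat U_{t+1})^\rho.
$$

*Define $s_t,w_t,m_t$ by (4.2), with $d$, $\hat U$, and $\mu_t(\hat U_{t+1})$ in place of $c$, $U$, and $M_t$. Let $J_T^T=s_T^{1/r}$, and obtain $J_t^T$ for $t<T$ from the recursion*

$$
J_t^r=s_t+(1-s_t)m_t(J_{t+1})^r.\tag{A.3}
$$

*Then $J_t=\lim_TJ_t^T$ exists, solves (A.3), and satisfies*

$$
1\le J_t\le\min\{s_t^{1/r},\,m_t(J_{t+1})\}.\tag{A.4}
$$

*If $J\equiv1$, then $U(d)=\hat U$, $d$ is nondegenerate, and $p=w$ is the unique equilibrium of the Lucas economy with dividends $d$.*

*Proof.* The map $m_t$ is monotone and continuous, with $m_t(1)=1$. By induction, $1\le J_t^T\le s_t^{1/r}$, and $J_t^T$ is nonincreasing in $T$. The limit solves (A.3). Since $m_t(J_{t+1})\ge1$, (A.4) follows.

At the prices $p=w$, the budget constraint is

$$
x_t=s_t(c_t/d_t)+(1-s_t)x_{t+1}.
$$

We claim that every feasible plan satisfies $U_t^T(c)\le x_tJ_t^T\hat U_t$. For $t=T$ this follows from $c_T\le x_Td_T/s_T$, $d_T=s_T^{1/\rho}\hat U_T$, and $1/\rho-1=1/r$. Suppose it holds at $t+1$, and put $m=m_t(J_{t+1}^T)$. Then

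$$
\frac{U_t^T(c)}{\hat U_t}\le\big[s_t(c_t/d_t)^\rho+(1-s_t)(mx_{t+1})^\rho\big]^{1/\rho}\le x_t\big[s_t+(1-s_t)m^r\big]^{1/r}.
$$

The last expression is the maximum of the concave middle expression on the budget line, attained where $x_{t+1}=m^rc_t/d_t$. This proves the claim.

Also $U_T^T(d)=d_T\ge\hat U_T$, so $U_t(d)\ge\hat U_t$ by backward induction. If $J\equiv1$, the two bounds give $U(d)=\hat U$ and $U_0(c)\le U_0(d)$ for every feasible $c$. Nondegeneracy follows from $\beta M_t^\rho=\hat U_t^\rho-d_t^\rho\in(0,\infty)$. Uniqueness follows from Lemma A.2. ∎

**Step 1: Construction.** Since (c) fails, $\rho<0$, and for each $k\in\mathbb N$ some member of $\mathcal M$ violates (4.8) with $\nu=k^2$. Call its certainty equivalent $\mu^k$. Lemma A.3 with $\eta=1/k$ gives $v^k$, $Q^k$, and $H^k$. Put

$$
\chi_k=\frac{\mu^k(v^kH^k)}{\mu^k(v^k)}<1,\qquad B_k=2^{-k/r}.
$$

Choose dates $0=t_0<t_1<\cdots$ with $B_k\chi_k^{t_k-t_{k-1}}\le1$. At every node of a date $t\in[t_{k-1},t_k)$, use the $k$th risk attitude, and denote the next shock by $\omega_{t+1}$. For $t\in[t_{k-1},t_k]$, define

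$$
Y_t^k=e^{2/k}\prod_{t_{k-1}<j\le t}H^k(\omega_j).
$$

Let $\tau$ be the first date $t$ such that, for some $k$, $t\in(t_{k-1},t_k]$ and $Y_t^k<e^{1/k}$. Put $\tau=\infty$ if there is no such date. Since $H^k\ge e^{-1/k}$, we have $Y_t^k\ge1$ on $\{\tau\ge t\}$. Set

$$
s_t=\begin{cases}
1/2&\text{if }t\ge\tau,\\
2^{-k}&\text{if }t=t_k<\tau\text{ for some }k\ge1,\\
2^{-t-1}&\text{otherwise.}
\end{cases}
$$

Finally, let $\hat U_0=1$ and, for $t\in[t_{k-1},t_k)$,

$$
d_t=s_t^{1/\rho}\hat U_t,\qquad\hat U_{t+1}=\Big(\frac{1-s_t}{\beta}\Big)^{1/\rho}\frac{v^k(\omega_{t+1})}{\mu^k(v^k)}\,\hat U_t.
$$

These processes satisfy the hypothesis of Lemma A.4 with the given $s_t$, and $m_t(H)=\mu^k(v^kH)/\mu^k(v^k)$.

**Step 2: $J\equiv1$.** Let $\bar J$ be the supremum of $J_t$ over all nodes with $t\ge\tau$. It is finite by (A.4). Successors of these nodes are of the same kind, so (A.3) gives $\bar J^r\ge\frac12+\frac12\bar J^r$. Since $r<0$, this implies $\bar J\le1$. Hence $J_t=1$ whenever $t\ge\tau$.

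We next show by backward induction on $t\in[t_{k-1},t_k]$ that

$$
J_t\le Y_t^k\max\{1,B_k\chi_k^{t_k-t}\}\quad\text{on }\{\tau\ge t\}.\tag{A.5}
$$

If $\tau=t$, then $J_t=1\le Y_t^k$. If $\tau>t=t_k$, then $J_t\le s_t^{1/r}=B_k$ and $Y_t^k\ge1$. If $\tau>t$ and $t<t_k$, the induction hypothesis applies at every successor, and (A.4) gives

$$
J_t\le m_t(J_{t+1})\le Y_t^k\,\chi_k\max\{1,B_k\chi_k^{t_k-t-1}\}.
$$

This proves (A.5).

It follows that $J_{t_{k-1}}\le e^{2/k}$ at every node of date $t_{k-1}$. By (A.4), $J_t$ is at most the largest value of $J_{t+1}$ among its successors. So $J_t\le e^{2/k}$ for all $t\le t_{k-1}$. Letting $k\uparrow\infty$ gives $J\equiv1$. By Lemma A.4, $p=w$ is the unique equilibrium.

**Step 3: The bubble.** Since $\mu^k$ is differentiable at every positive multiple of $v^k$, the supporting densities are unique. They define the probability measure $Q$ under which the shocks are independent and $\omega_{t+1}$ has law $Q^k$ for $t\in[t_{k-1},t_k)$.

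Under $Q$, the process $(Y_t^k)^{-k^2}$ is a nonnegative martingale on $[t_{k-1},t_k]$ with initial value $e^{-2k}$. By the maximal inequality, it exceeds $e^{-k}$ with probability at most $e^{-k}$. Therefore

$$
Q(\tau<\infty)\le\sum_{k\ge1}e^{-k}=\frac1{e-1}<1.
$$

On $\{\tau=\infty\}$ we have $\sum_ts_t<\infty$. Hence (A.1) gives

$$
\lim_{T\uparrow\infty}E[S_Tp_T]=\frac{d_0}{s_0}\,E^Q\prod_{t=0}^\infty(1-s_t)>0.\qquad∎
$$

### A.8 Proof of Proposition 5.1

The function $W$ is nondecreasing, so it is finite on an interval and differentiable almost everywhere there. Let $a$ be an interior point of differentiability.

At productivity $(1+\epsilon)a$, keep the optimal capital and labor processes. Consumption at date $t$ then rises by $\epsilon(c_t^*+\mathbf 1\cdot x_{t+1}^*)$. Let $e_t=c_t^*+\mathbf 1\cdot x_{t+1}^*$ for $t\le T$, and $e_t=0$ afterward. By monotonicity of $U$,

$$
W((1+\epsilon)a)-W(a)\ge U(c^*+\epsilon e,l^*)-U(c^*,l^*).
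$$

Divide by $\epsilon$, apply (5.2), and let $T\uparrow\infty$. ∎

### A.9 Proof of Proposition 5.2

Parts (i) and (iii) of Assumption 4.1 follow from the properties of conditional expectation. If $Z_n^\alpha$ increases, part (ii) follows from conditional monotone convergence. If it decreases, use dominated convergence on the events $\{E_tZ_n^\alpha<\infty\}$, which exhaust $\Omega$ under the hypothesis of (ii).

With the stated densities, $m_t(H)=(E_t[\xi_{t+1}H^\alpha])^{1/\alpha}$. The power mean inequality gives (4.3), and also (4.6) with $\nu=|\alpha|$. So Theorem 4.1 applies. ∎

### A.10 Proof of Proposition 5.3

Let $f(n)=14-2\cdot4^{-n}$ for $n\ge-1$. Then $f$ is strictly increasing, $f(-1)=f(0)/2=6$, and

$$
f(n)=4^{-n}+\tfrac23f(n+1)+\tfrac13f(n-1)\qquad(n\ge0).
$$

By (5.4), the process defined by $\hat U_t^\rho=d_t^\rho4^{n_t}f(n_t)$ satisfies the hypothesis of Lemma A.4. The minimum in (5.3) is attained only at $\pi=2/3$. Moreover, $s_t=s(n_t)$, where $s(n)=4^{-n}/f(n)$, so $w_t=(14\cdot4^{n_t}-3)d_t$.

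We show that $J\equiv1$. Since $J_t^T$ depends only on $n_t$ and $T-t$, we can write $J_t^\rho=y(n_t)\in(0,1]$. Put $y(-1)=y(0)$, $j=fy$, and $\psi=1/(1-\rho)\in(0,1)$. Equation (A.3) becomes

$$
y^\psi=s+(1-s)\hat y^\psi,\qquad\hat y(n)=\frac{\max_{1/3\le\pi\le2/3}[\pi j(n+1)+(1-\pi)j(n-1)]}{(1-s(n))f(n)}\le1.\tag{A.6}
$$

Let $\delta_n=j(n)-j(n-1)$. Since $y\ge\hat y$, the choice $\pi=1/3$ gives $\delta_{n+1}\le2\delta_n$. A negative $\delta_n$ would therefore eventually make $j$ negative. So $j$ is nondecreasing, and $y_*=\inf_ny(n)\ge j(0)/14>0$. Also $\hat y\ge y_*$.

Let $\phi(x)=x+(x^{1-\psi}-x)/\psi$. This function is increasing on $(0,1]$, and $\phi(x)>x$ on $(0,1)$. By (A.6) and the tangent inequality for $x\mapsto x^{1/\psi}$ at $\hat y^\psi$,

$$
y\ge(1-s)\hat y+s\phi(\hat y)\ge(1-s)\hat y+s\phi(y_*).
$$

Multiplying by $f(n)$ and choosing $\pi=2/3$ gives $\delta_n\ge3\cdot4^{-n}\phi(y_*)+2\delta_{n+1}$. Since all the $\delta_n$ are nonnegative, iteration yields

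$$
\delta_n\ge6\cdot4^{-n}\phi(y_*)=\phi(y_*)[f(n)-f(n-1)].
$$

In addition, $j(-1)=6y(0)=\delta_0\ge\phi(y_*)f(-1)$. Summing gives $j\ge\phi(y_*)f$, so $y_*\ge\phi(y_*)$. This forces $y_*=1$. By Lemma A.4, $p=w$ is the unique equilibrium.

The supporting densities are unique because the minimizer in (5.3) is unique. Let $\tilde E$ denote expectation when "up" has probability $2/3$. Let $R_T$ count the "down" shocks that occur at state $0$ up to date $T$. The product in (A.1) telescopes to

$$
E[S_Tp_T]=\tilde E\big[2^{-R_T}\big(f(n_T)-4^{-n_T}\big)\big].
$$

Under $\tilde E$, $n_T\to\infty$ almost surely. A walk with upward probability $2/3$ ever falls below its starting point with probability $1/2$, so $R_\infty=i$ with probability $2^{-i-1}$. The limit is therefore $14\sum_{i\ge0}2^{-2i-1}=28/3$. Since $p_0=11$, (4.7) gives $\sum_{t\ge1}E[S_td_t]=5/3$. ∎
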